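\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{model}[theorem]{Model}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\newcommand{\A}{\bm{A}} \newcommand{\D}{\bm{D}} \newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}} \newcommand{\M}{\bm{M}} \newcommand{\R}{\bm{R}}
\newcommand{\U}{\bm{U}} \newcommand{\V}{\bm{V}} \newcommand{\W}{\bm{W}}
\newcommand{\Z}{\bm{Z}} \newcommand{\bP}{\bm{P}}
\newcommand{\x}{\bm{x}} \newcommand{\y}{\bm{y}} \newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}} \newcommand{\h}{\bm{h}}
\newcommand{\bXi}{\bm{\Xi}} \newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bTh}{\bm{\Theta}} \newcommand{\bGam}{\bm{\Gamma}}
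\newcommand{\Ustar}{\U^\star} \newcommand{\Xstar}{\bm{X}^\star}
\newcommand{\Uhat}{\hat{\U}}
\newcommand{\E}{\mathbb{E}} \newcommand{\MI}{\mathrm{I}} \newcommand{\Ent}{\mathrm{H}}
\newcommand{\SD}{\mathrm{SD}} \newcommand{\tr}{\mathrm{tr}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Federated Low Rank Phase Retrieval:\\ A Sample--Communication Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low rank column-wise sensing of an $n\times q$ rank-$r$ matrix has a communication-efficient federated initialization that needs order $(n+q)r$ samples. We show that this guarantee cannot be extended to phaseless measurements. Consider $m$ noise-free real Gaussian magnitude measurements per column, with $nr\le mq\le c\,nr^2/\log^4(mr)$ and $q\ge r^{25}\sqrt n\log n$, and suppose that no node holds more than $c\,nr/\log^2(mr)$ of them. We give a distribution of well-conditioned incoherent matrices on which every protocol that sends at most $q^2/r^{44}$ bits returns, with probability at least $1-r^{-2}$, a subspace nearly orthogonal to the true one. The bound is unconditional. It allows any number of rounds, unlimited computation, and reuse of samples.
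\end{abstract}

\section{Introduction}
In low rank column-wise sensing (LRCS), a low rank matrix is recovered from independent linear sketches of its columns. In low rank phase retrieval (LRPR), only the magnitudes of the sketches are seen. Vaswani \cite{simple} gave a short analysis of the federated AltGDmin algorithm for LRCS. It shows, in particular, that order $(n+q)r$ samples give a constant-accuracy initial estimate of the column span. She also notes that the argument does not carry over to LRPR. There, the known guarantees need order $nr^2$ samples for such an estimate \cite{provable} and order $nr^3$ for full recovery \cite{lrpr_best,gdmin}.

This paper shows that the extra factor of $r$ at initialization is unavoidable, up to logarithms, when communication is limited. Suppose that $q\ge r^{25}\sqrt n\log n$ and that each node holds at most $c\,nr/\log^2(mr)$ measurements. Then, with between $nr$ and $c\,nr^2/\log^4(mr)$ samples in total, even a weak estimate of the span costs more than $q^2/r^{44}$ bits. For a square matrix of small rank this is nearly the cost of uploading the raw data.

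\section{Problem statement, notation, and protocols}
\subsection{Problem statement, hard instance, and notation}
Let $\Xstar=[\x_1^\star,\dots,\x_q^\star]$ be an $n\times q$ matrix of rank $r$, with left singular vectors $\Ustar$, largest singular value $\sigma^\star_{\max}$, and condition number $\kappa$. Let
\[
\y_k:=\A_k\x_k^\star,\qquad k\in[q],
\]
where the $\A_k$ are independent $m\times n$ matrices of i.i.d.\ real standard Gaussians. The data are $(\A_k,\y_k)$ in LRCS and $(\A_k,|\y_k|)$ in LRPR. The guarantees of \cite{simple,gdmin} assume incoherence: $\|\x_k^\star\|^2\le\mu^2r\sigma_{\max}^{\star2}/q$ for all $k$. We use the following instance.

\begin{model}\label{model}
Let $\U$ be an $n\times r$ matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries, conditioned on $\|\U^\top\U-\I\|\le10\sqrt{r/n}$. Let the labels $\bm b_1,\dots,\bm b_q$ be i.i.d.\ uniform on the canonical basis of $\mathbb R^r$. Take $\U$, the labels and the $\A_k$ independent, and set $\x_k^\star:=\U\bm b_k$.
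\end{model}

The conditioning event has probability at least $1/2$; see \eqref{gauss}. In our parameter range, with high probability every label occurs $(1\pm0.01)q/r$ times, and then $\kappa,\mu\le1.1$.

\subsubsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\ip\cdot\cdot$ for the operator norm, the Frobenius norm and the trace inner product. A basis matrix has orthonormal columns, and $\SD_2(\U_1,\U_2):=\|(\I-\U_1\U_1^\top)\U_2\|$. Entropy $\Ent$ and mutual information $\MI$ use natural logarithms. For a discrete $T$, $\Pr(T\mid\cdot)$ is the conditional probability of the value that $T$ takes. The letters $c,C$ denote positive numerical constants that can change from line to line. In the proofs they do not depend on the constant $c_0$ of Theorem \ref{main}.

\subsection{Federated protocols}
As in \cite{simple}, the columns are divided among nodes according to a fixed partition, and each node knows only the data of its own columns. A protocol is a sequence of publicly visible bits. The earlier bits determine which node sends the next one. That bit is any measurable function of the node's data, the earlier bits, and shared random coins. At the end, the center computes an $n\times r$ basis matrix $\Uhat$ from the bits and coins.

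The center has no data, so its broadcasts cost nothing in this model. AltGDmin and the federated power method are protocols of this kind once their messages are written to finite precision.

\section{Lower bound}
\begin{theorem}\label{main}
There is a numerical constant $c_0>0$ for which the following holds. Consider LRPR under Model \ref{model}, with $r\ge2$,
\begin{equation}\label{range}
nr\le mq\le\frac{c_0\,nr^2}{\log^4(mr)},\qquad q\ge r^{25}\sqrt n\,\log n .
\end{equation}
Suppose that each node holds at most $c_0nr/\log^2(mr)$ measurements. If a protocol sends at most $q^2/r^{44}$ bits in total, then, with probability at least $1-r^{-2}$,
\[
\|\Uhat^\top\Ustar\|_F\le r^{-5},\quad\text{and hence}\quad\SD_2(\Uhat,\Ustar)\ge\sqrt{1-r^{-10}} .
\]
\end{theorem}
\begin{proof}
The three steps are Theorems \ref{split}, \ref{node} and \ref{total}. Appendix \ref{app_main} completes the argument.
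\end{proof}

\begin{corollary}\label{stream}
Assume Model \ref{model}, $r\ge2$, and \eqref{range}. Consider an LRPR algorithm that makes $P$ passes over the columns in a fixed order, keeps $s$ bits between columns, and computes $\Uhat$ from its final state. If $Ps\le q^2/r^{45}$, the conclusion of Theorem \ref{main} holds.
\end{corollary}
\begin{proof}
We use the reduction of \cite{ams}. Cut the stream into at most $r$ consecutive blocks of the size allowed in Theorem \ref{main}. Treat each block as a node that posts the memory state when it finishes. This sends at most $rPs$ bits.
\end{proof}

The failure is caused by the communication limit. The samples themselves contain enough information.

\begin{prop}\label{upper}
Assume Model \ref{model}, $r\ge2$, and \eqref{range}. If also $mq\ge Cnr$ and $m\ge C\log r$, then an LRPR protocol with unlimited computation and $Cn^2r\log n$ bits achieves $\|\Uhat^\top\Ustar\|_F^2\ge0.9r$ with probability at least $1-1/n$.
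\end{prop}
\begin{proof}
This is a routine covering argument, given in Appendix \ref{app_upper}.
\end{proof}

\subsection{Discussion}
Take $q=n$, $r\le n^{1/100}$, and $Cr\le m\le cr^2/\log^4r$, with nodes as in Theorem \ref{main}. With the signs, the spectral initialization of \cite[Sec.~V]{simple} achieves $\SD_2\le0.02$. The power method, which tolerates rounding \cite{hp}, approximates this estimate with $n\,\mathrm{poly}(r,\log n)$ bits per node. Without the signs, more than $n^2/r^{44}$ bits are needed on the same matrices. Proposition \ref{upper} shows that the exponent $2$ of $n$ is correct.

The sample threshold is correct up to the factor $\log^4(mr)$. Once $mq\ge Cnr^2$, the truncated spectral estimate of \cite{provable} has small constant $\SD_2$ error, and it too can be computed by the power method. So the initialization theorem of \cite{simple} has no communication-efficient analogue for LRPR. Moreover, in the range of Theorem \ref{main}, the $nr^2$ term in the main guarantee of \cite{simple} is the smallest that such an extension could have, up to logarithms.

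Nayer and Vaswani \cite[Sec.~II-C]{lrpr_best} argued, by comparison with sparse phase retrieval and matrix completion, that non-convex LRPR methods must lose factors of $r$. We know of no published proof of such a loss. Distributed data processing inequalities \cite{bgmnw} give communication bounds for mean estimation and regression. The closest work to ours is that of Dudeja and Hsu \cite{dh}. They obtain statistical--computational trade-offs from communication bounds for problems governed by moments of order $k$. Their hard phase lies between $n$ and $n^{k/2}$ effective samples, so it is empty for $k=2$, the order relevant to phase retrieval. The lower bounds of \cite{cmw} do apply to phase retrieval, but they concern first-order methods run for a bounded number of iterations.

Our proof shows that a transcript that carries little information about $\U$ must carry much less still. The information therefore never grows enough to be useful. The argument has three steps.
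\begin{enumerate}
\item We bound the information by a sum over the nodes. The share of a node is the amount by which the information drops when that node's data are given. This quantity was used for two parties in \cite{hlps}. We also cut each posterior into concentrated pieces, in the spirit of density-restoring partitions \cite{gpw} and of \cite{eldan}.
\item We bound each share by an explicit function of the center of the posterior, similar to a Thouless--Anderson--Palmer free energy \cite{tap}. This step uses many independent draws from the posterior. Such replicas were used in \cite{replicas} to prove one-pass memory bounds for exact Gaussian regression. The information bound there has an additive term of order $n$. Ours must hold under interaction and have an error well below $n/m$.
\item We add up the shares. Because the signs and labels are unknown, most columns contribute only through a quadratic form with a prefactor $1/r$. Its relative size is $\sqrt{mq/(nr^2)}$, which is the source of the threshold.
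\end{enumerate}

We have not optimized the powers of $r$. Condition \eqref{range} forces $m\le\sqrt n$ and $r\le n^{1/46}$, and we prove nothing outside this range. We also do not close the gap between $nr^2$ and the $nr^3$ samples used in \cite{lrpr_best,gdmin} for full recovery.

\section{Proof: dividing the information among the nodes}
\subsection{Definitions and preliminaries}\label{prelim}
Pad the protocol to exactly $K:=\lfloor q^2/r^{44}\rfloor$ bits, and define
\[
\zeta:=200\log(mr),\quad N:=\frac{c_0nr}{\log^2(mr)},\quad\alpha:=\frac n{mr^{12}},\quad\nu:=\frac\alpha{r^4},\quad\lambda_0:=\frac n{16\zeta},\quad\lambda_1:=\frac n{r^5}.
\]
Here $\alpha$ is the information level at which we stop the protocol, and $\nu$ is the error allowed per node. By \eqref{range}, $\log^4(mr)\le c_0r$. Thus, for small $c_0$, both $r$ and $r/\zeta^4$ exceed any fixed constant. Condition \eqref{range} also gives
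\begin{equation}\label{sizes}
\nu\ge r^7\sqrt n\log n,\qquad n\ge r^{46},\qquad K\le\alpha^2/r^{16},\qquad N\ge n\log^2(mr).
\end{equation}

We make three reductions.
\begin{enumerate}
\item Fix the coins, so that the protocol is deterministic.
\item Merge two nodes whenever they hold at most $N$ measurements together. At the end, at most one node holds $N/2$ or fewer. So the number of nodes is $L\le3mq/N\le r$.
\item Replace $|\y_k|$ by $\z_k:=2^{-j}\lceil2^j|\y_k|\rceil$, where $2^{-j}\le1/n$ and $j$ depends on the protocol. The protocol consists of finitely many $\{0,1\}$-valued functions. By martingale convergence, each is a limit in probability of $\{0,1\}$-valued functions of the rounded data. For large $j$, this replacement changes the transcript with probability at most $1/n$. None of our bounds depends on $j$.
\end{enumerate}

Let $\A_{(\ell)}$ and $\z_{(\ell)}$ stack the $\A_k$ and $\z_k$ of node $\ell$, and put $Y_\ell:=(\A_{(\ell)},\z_{(\ell)})$. The $Y_\ell$ are independent given $\U$. Call measurement $(k,i)$ \emph{large} if $z_{ki}^2>\zeta$. Define
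\[
d_{ki}:=(z_{ki}^2-1)\indic\{z_{ki}^2\le\zeta\},\qquad\D_k:=\mathrm{diag}(d_{ki},\,i\in[m]),\qquad\Z_\ell:=\sum_{k\text{ at node }\ell}\A_k^\top\D_k\A_k .
\]

We say that an event holds \emph{with overwhelming probability} (wop) if it fails with probability at most $n^Ce^{-n^{1/4}}$. By Cauchy--Schwarz, restricting a variable with second moment at most $n^C$ to such an event changes its mean by at most $1$. We use this without comment for variables bounded by a polynomial in $n$ and the $\|\A_{(\ell)}\|$.

\begin{lemma}\label{rm}
The following hold wop.
\begin{enumerate}
\item Each node has at most $2N/r$ measurements with any given label, and $\|\A_{(\ell)}\|^2\le nr$.
\item For every set of at most $n/(mr^3)$ columns, the matrix stacking their $\A_k$ has squared norm at most $(1+C/r)n$.
\item $\max_\ell\|\Z_\ell\|\le C\sqrt{nN}$ and $\|\sum_\ell\Z_\ell\|\le C\sqrt{nmq}$.
\end{enumerate}
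\end{lemma}

The next lemma says that one node alone cannot find a direction correlated with $\U$.

\begin{lemma}\label{alone}
For each $\ell$ there is an event $\mathcal G$, determined by the node's matrices, labels and exact magnitudes, that holds wop and has the following property. For every $n\times r$ matrix $\bXi$ computed from $Y_\ell$ and independent randomness,
\[
\E\big[\indic_{\mathcal G}\exp\big(\ip\bXi\U-7\zeta\|\bXi\|_F^2/n\big)\big]\le2e^\alpha .
\]
\end{lemma}

Call a random matrix $\R$ \emph{$\lambda$-concentrated} if $\Pr(\ip\V\R\ge t)\le5e^{-\lambda t^2/4}$ whenever $\|\V\|_F=1$ and $t\ge0$. Integrating the tail gives, for all $\V$,
\begin{equation}\label{conc}
\E\ip\V\R^2\le C\|\V\|_F^2/\lambda,\qquad\E e^{\ip\V\R}\le Ce^{C\|\V\|_F^2/\lambda}.
\end{equation}
By a $1/2$-net argument, the projection of $\R$ on a fixed subspace of dimension at most $d$ has squared norm at most $Cd/\lambda$, with probability at least $1-5e^{-d}$.

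Fix an $n^{-2}$-net $\mathcal K$ of the Frobenius ball of radius $n^2$ in $\mathbb R^{n\times r}$, with $\log|\mathcal K|\le Cnr\log n$.

\begin{lemma}\label{decomp}
Let $\U$ have any law with $\|\U\|_F^2\le2r$, and let $0<\lambda\le n$. There is a function $\M=\M(\U)\in\mathcal K$, with $\|\M\|_F^2\le3r$, such that
\begin{enumerate}
\item $\ip\M\U\ge\|\M\|_F^2-1/n$ almost surely;
\item given $\M$, the matrix $\U-\M$ is $\lambda$-concentrated;
\item for each $t\ge0$, $\log\frac1{\Pr(\M)}\le\lambda\|\M\|_F^2+t$ with probability at least $1-3e^{-t}$. Hence $\Ent(\M)\le\lambda\E\|\M\|_F^2+3$.
\end{enumerate}
The function can be chosen to depend measurably on the law.
\end{lemma}

These lemmas are proved in Appendices \ref{app_rm}, \ref{app_alone} and \ref{app_decomp}. For a finite-valued $T$, define
\[
\imath(T):=\log\frac{\Pr(T\mid\U)}{\Pr(T)},\qquad\jmath_\ell(T):=\log\frac{\Pr(T\mid\U,Y_\ell)}{\Pr(T\mid Y_\ell)},\qquad\Delta_\ell(T):=\MI(\U;T)-\MI(\U;T\mid Y_\ell).
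\]
Thus $\Delta_\ell(T)=\E[\imath(T)-\jmath_\ell(T)]$. We call it the \emph{share} of node $\ell$.

For $g\ge0$ we have the change of measure $\E[g(\U,T)e^{-\imath(T)}]\le\sum_t\Pr(T=t)\,\E g(\U,t)$, and the same holds conditionally. The law of $\U$ is at most twice the unconditioned Gaussian law. So, for any function $\bXi$ of $T$,
\begin{equation}\label{dv}
\E\exp\Big(\ip\bXi\U-\frac{\|\bXi\|_F^2}{2n}-\imath(T)\Big)\le2,\qquad\E\Big[\ip\bXi\U-\frac{\|\bXi\|_F^2}{2n}\Big]\le\MI(\U;T)+1 .
\end{equation}
The second bound follows from the first by Jensen's inequality.

\subsection{Stopping the protocol and centering the posteriors}
For the analysis, introduce a helper who knows $\U$. Let $\Pi_t$ be the first $t$ bits. After each bit $t<K$, the helper announces whether $\imath(\Pi_t)>\alpha$. If so, the protocol stops. Let $S_0$ be the string of bits sent. It determines the announcements.

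Suppose that $S_0=s$ has length $t$, and let $s^-$ be $s$ without its last bit. Then
\[
\Pr(S_0=s\mid\U)=\Pr(\Pi_t=s\mid\U)\le e^\alpha\Pr(\Pi_{t-1}=s^-),\qquad\Pr(S_0=s)\le\Pr(\Pi_t=s).
\]
Summing the first relation over $s$, and using the second at the stopping time, we get
\begin{equation}\label{stop}
\E e^{\imath(S_0)}\le2Ke^\alpha,\qquad\{\imath(\Pi_K)>\alpha\}\subseteq\{\imath(S_0)>\alpha\}.
\end{equation}

We now append three kinds of matrices to the transcript.
\begin{enumerate}
\item Apply Lemma \ref{decomp} with $\lambda_0$ to the law of $\U$ given $S_0$. Call the result $\M_0$, and put $S:=(S_0,\M_0)$.
\item Apply Lemma \ref{decomp} with $\lambda_1$ to the law of $\U$ given $(S,Y_\ell)$. Call the result $\M_\ell$.
\item For a column $k$ at node $\ell$, let $\G_k:=\A_k\M_\ell$. Let $\G_k^\circ$ be $\G_k$ with the rows of large measurements set to zero. Call $k$ \emph{heavy} if $\|\G_k^\circ\|_F^2>r^{-6}$, and \emph{light} otherwise. Let $\V_\ell$ be a point of $\mathcal K$ nearest to
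\[
\bXi_\ell:=\sum_{k\text{ heavy, at node }\ell}\A_k^\top\G_k^\circ .
\]
\end{enumerate}
Put $T_\ell:=(S,\M_\ell,\V_\ell)$. Since $\V_\ell$ is a function of $(Y_\ell,\M_\ell)$, the matrix $\U-\M_\ell$ is $\lambda_1$-concentrated given $(Y_\ell,T_\ell)$. By \eqref{sizes} and \eqref{conc}, every function $\bXi$ of $(Y_\ell,T_\ell)$ with $\E\|\bXi\|_F\le Cnr^2$ satisfies
\begin{equation}\label{center}
\E|\ip\bXi{\U-\M_\ell}|\le Cnr^2/\sqrt{\lambda_1}\le C\nu .
\end{equation}
The quantity that we will bound is
\[
J:=\MI(\U;S)+\sum_\ell\MI(\U;T_\ell\mid S).
\]
It is finite because each $T_\ell$ is finite-valued.

\subsection{Bounding the information by the sum of the shares}
Write $S$ as a sequence of symbols $\sigma_1,\sigma_2,\dots$, padded to a fixed length. Each symbol is sent by a node or by the helper, who also sends $\M_0$. For fixed $\U$, the set of data that produce a given prefix $\sigma_{<t}$ is a product set. So the $Y_\ell$ remain independent given $(\U,\sigma_{<t})$. In particular, the $T_\ell$ are independent given $(\U,S)$, and therefore
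\begin{equation}\label{joint}
\MI(\U;T_1,\dots,T_L)\le J .
\end{equation}

If node $\ell$ sends $\sigma_t$, then $\sigma_t$ is determined by $(\sigma_{<t},Y_\ell)$. Otherwise $\sigma_t$ is independent of $Y_\ell$ given $(\sigma_{<t},\U)$. Hence $\imath(S)-\jmath_\ell(S)=a_\ell+a_\ell'$, where
\[
a_\ell:=\sum_{t\text{ sent by }\ell}\log\frac{\Pr(\sigma_t\mid\sigma_{<t},\U)}{\Pr(\sigma_t\mid\sigma_{<t})},\qquad
a_\ell':=\sum_{t\text{ not sent by }\ell}\log\frac{\Pr(\sigma_t\mid\sigma_{<t},Y_\ell)}{\Pr(\sigma_t\mid\sigma_{<t})}.
\]
The partial products of $e^{-a_\ell}$ and $e^{-a'_\ell}$ are supermartingales, for the filtrations generated by $(\U,\sigma_{\le t})$ and $(Y_\ell,\sigma_{\le t})$ respectively. Thus
\begin{equation}\label{mart}
\E e^{-a_\ell}\le1,\qquad\E e^{-a'_\ell}\le1 .
\end{equation}
In particular $\E a_\ell'\ge0$, so $\E a_\ell\le\Delta_\ell(S)$.

Now $\imath(S)$ equals $\sum_\ell a_\ell$ plus the terms of the helper. The helper's sequence of announcements takes at most $K+1$ values. Therefore
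\[
\MI(\U;S)\le\sum_\ell\Delta_\ell(S)+\log(K+1)+\Ent(\M_0\mid S_0).
\]
By the chain rule, $\Delta_\ell(T_\ell)\ge\Delta_\ell(S)+\MI(\U;T_\ell\mid S)-\Ent(\M_\ell\mid S,Y_\ell)$. Bounding both entropies by Lemma \ref{decomp} gives
\begin{equation}\label{pre}
J\le\sum_\ell\Delta_\ell(T_\ell)+\lambda_0\E\|\M_0\|_F^2+\lambda_1\sum_\ell\E\|\M_\ell\|_F^2+C\nu .
\end{equation}
Taking $\bXi=n\M_0$ in \eqref{dv}, and using part 1 of Lemma \ref{decomp},
\begin{equation}\label{M0}
n\,\E\|\M_0\|_F^2\le2J+4 .
\end{equation}

For $\M_\ell$ we need a bound that holds wop. By \eqref{stop} and part 3 of Lemma \ref{decomp}, wop,
\[
\imath(S)=\imath(S_0)+\log\frac1{\Pr(\M_0\mid S_0)}\le3\alpha+\lambda_0\|\M_0\|_F^2 .
\]
By \eqref{dv}, wop, $\frac n2\|\M_0\|_F^2\le\imath(S)+\alpha+1$. As $\lambda_0\le n/4$, these two bounds give $\imath(S)\le8\alpha$. Then \eqref{mart} gives $\jmath_\ell(S)\le10\alpha$ wop. Using part 3 of Lemma \ref{decomp} again, wop,
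\[
\jmath_\ell(T_\ell)\le11\alpha+\lambda_1\|\M_\ell\|_F^2 .
\]

Given $(\U,Y_\ell)$, the variable $T_\ell$ is independent of the node's labels. So multiplying by $e^{-\jmath_\ell(T_\ell)}$ changes the measure to one in which $T_\ell$ is drawn from $Y_\ell$ alone. Lemma \ref{alone} with $\bXi=n\M_\ell/(14\zeta)$ now yields
\[
\E\Big[\indic_{\mathcal G}\exp\Big(\frac{n\|\M_\ell\|_F^2}{28\zeta}-1-\jmath_\ell(T_\ell)\Big)\Big]\le2e^\alpha .
\]
Thus, wop, $(n/(28\zeta)-\lambda_1)\|\M_\ell\|_F^2\le14\alpha$. This also gives $\lambda_1\E\|\M_\ell\|_F^2\le C\nu$. Inserting the last bound and \eqref{M0} into \eqref{pre} completes the first step.

\begin{theorem}\label{split}
In the setting of Theorem \ref{main}, wop $\|\M_\ell\|_F^2\le C\zeta\alpha/n$ for every node $\ell$, and
\[
J\le\sum_\ell\Delta_\ell(T_\ell)+\frac J{8\zeta}+Cr\nu .
\]
\end{theorem}

\section{Proof: bounding the shares}
\subsection{The share of one node}
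Fix a node and drop its index. Thus $Y=(\A,\z)$, $T=T_\ell$, $\M=\M_\ell$ and $\G=\A\M$. Let $N'\le N$ be the number of rows of $\A$.

The vector $\z$ is generated from $\W=\A\U$ and the independent labels. Let $P(\z\mid\W)$ be this channel, and let $\phi$ be the standard Gaussian density on $\mathbb R^{N'\times r}$. Define
\[
Q(\z):=\int P(\z\mid\W)\phi(\W)\,d\W,\qquad
e^{\psi_{\z}(\bLam)}:=\frac1{Q(\z)}\int e^{\ip\bLam\W}P(\z\mid\W)\phi(\W)\,d\W .
\]
When $\W\sim\phi$, its $m\times r$ blocks $\W_k$ are independent given $\z$. In each block, one uniformly chosen column has independent \emph{symmetric} entries bounded by the $z_{ki}$. The other columns are standard Gaussian. Let $\bLam$ vanish on the rows of large measurements. Then $\cosh t\le e^{t^2/2}$ gives
\begin{equation}\label{psi}
0\le\psi_{\z}(\bLam)\le\sum_k\Big[\frac12\|\bLam_k\|_F^2+\log\frac1r\sum_{a=1}^r\exp\Big(\frac12\sum_id_{ki}(\bLam_k)_{ia}^2\Big)\Big].
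\end{equation}
The $k$-th term is at most $\zeta\|\bLam_k\|_F^2/2$. We take $\bLam_k:=\G_k^\circ$ for light $k$ and $\bLam_k:=\G_k^\circ/\zeta$ for heavy $k$. This $\bLam$ is a function of $(\z,\G)$. We will bound the share by the mean of
\[
F:=\tfrac12\|\G\|_F^2-\ip\bLam\G+\psi_{\z}(\bLam).
\]

\subsubsection{A change of measure for many posterior draws}
Extend $Q$ to a law for $Y$ by taking $\A$ standard Gaussian and independent of $\z$. Given $\U$, the true law of $Y$ has density $f_{\U}(Y):=P(\z\mid\A\U)/Q(\z)$ with respect to $Q$. Let $\bar f(Y)$ be its average over the prior of $\U$, and note that $\E[1/\bar f(Y)]\le1$. Write $\delta:=\imath(T)-\jmath_\ell(T)$, a function of $(\U,Y,T)$. Bayes' rule gives
\begin{equation}\label{bayes}
e^{\delta}\,\Pr(d\U\mid Y,T)\le\frac{f_{\U}(Y)}{\bar f(Y)}\Pr(d\U\mid T).
\end{equation}

Let $p:=\lceil\alpha/r^{12}\rceil\ge n^{1/4}$. Draw $\U_1,\dots,\U_p$ independently from the law of $\U$ given $(Y,T)$. Each $(\U_j,Y,T)$ has the law of $(\U,Y,T)$. Let $\delta_j$ be the corresponding value of $\delta$, and put $\W_j:=\A\U_j$. Let $\bP_j$ project onto the span of the columns of $\M,\U_1,\dots,\U_{j-1}$, and define
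\[
\bTh_j:=\I-\U_j^\top(\I-\bP_j)\U_j .
\]
If $\|\bTh_j\|_F\le1/2$, let $\phi_j$ be the Gaussian density on $\mathbb R^{N'\times r}$ with mean $\A\bP_j\U_j$ and independent rows of covariance $\I-\bTh_j$, and set
\[
\Phi_j:=\frac{\phi(\W_j)}{\phi_j(\W_j)}\exp\big(\ip\bLam{\W_j}-\psi_{\z}(\bLam)\big).
\]
Otherwise set $\Phi_j:=0$.

Hold $T,\U_1,\dots,\U_p$ fixed and draw $Y$ from $Q$. The pair $(\z,\A\bP_j)$ determines $\bLam$ and all $f_{\U_i}\Phi_i$ with $i<j$. Given this pair, $\W_j$ has density $\phi_j$, provided that $\|\bTh_j\|_F\le1/2$. By the definition of $\psi_{\z}$, the conditional mean of $f_{\U_j}\Phi_j$ is therefore at most $1$. Hence $\E_Q\prod_jf_{\U_j}\Phi_j\le1$.

Return to the true law. Use \eqref{bayes} for each $j$, together with $\Pr(dY,T=t)\le\bar f(Y)Q(dY)$. This gives
\begin{equation}\label{replica}
\E\Big[\Pr(T)\,\bar f(Y)^{p-1}\prod_je^{\delta_j}\Phi_j\Big]\le\sum_t\Pr(T=t)\int\E_Q\Big[\prod_jf_{\U_j}\Phi_j\Big]\prod_j\Pr(d\U_j\mid T=t)\le1 .
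\end{equation}

Put $\R_j:=\U_j-\M$, so that $\bP_j\U_j=\M+\bP_j\R_j$. Given $(Y,T,\U_1,\dots,\U_{j-1})$, the matrix $\R_j$ is $\lambda_1$-concentrated, and $\R\mapsto\bP_j\R$ is a projection of rank at most $pr^2$. So, wop, $\|\bP_j\R_j\|_F^2\le Cpr^2/\lambda_1\le C\alpha/n$. By Lemma \ref{rm} and Theorem \ref{split}, the event
\[
\mathcal E:=\big\{\|\A\|^2\le nr,\ \ \|\bP_j\U_j\|_F^2\le C\zeta\alpha/n\text{ for all }j\big\}
\]
holds wop. On $\mathcal E$, Model \ref{model} gives
\begin{equation}\label{theta}
\|\bTh_j\|_F\le\|\bP_j\U_j\|_F^2+10r/\sqrt n\le1/2 .
\end{equation}

By \eqref{sizes}, $T$ takes at most $e^h$ values, where $h\le K+Cnr\log n\le Cp\nu$. Since
$\delta\le\log\frac1{\Pr(T)}+\log\frac1{\Pr(T\mid\U,Y)}$,
the positive part of $\delta$ has second moment at most $C(h+1)^2$. So $\Delta_\ell(T)\le\E[\indic_{\mathcal E}\delta_j]+1$ for each $j$. Apply $\log x\le x$, on $\mathcal E$, to the variable averaged on the left of \eqref{replica}, and divide by $p$. Using $\Ent(T)\le h$ and $\E[1/\bar f]\le1$, we obtain
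\begin{equation}\label{share}
\Delta_\ell(T)\le\frac1p\sum_j\E\Big[\indic_{\mathcal E}\log\frac1{\Phi_j}\Big]+C\nu .
\end{equation}

\subsubsection{Evaluating the bound}
Let $\W_j':=\W_j-\A\bP_j\U_j=\A\R_j-\A\bP_j\R_j$ and $\bm S_j:=\W_j'^\top\W_j'$. Then
\[
\log\frac{\phi_j(\W_j)}{\phi(\W_j)}=\frac12\|\W_j\|_F^2-\frac12\tr\big(\bm S_j(\I-\bTh_j)^{-1}\big)-\frac{N'}2\log\det(\I-\bTh_j).
\]
On $\mathcal E$ we have $(\I-\bTh_j)^{-1}\succeq\I+\bTh_j$ and $-\log\det(\I-\bTh_j)\le\tr\,\bTh_j+\|\bTh_j\|_F^2$. Substitute $\W_j=\G+\A\R_j$ and drop the term $-\frac12\|\A\bP_j\R_j\|_F^2$. This gives
\[
\log\frac1{\Phi_j}\le F+\ip{\A^\top(\G-\bLam)}{\R_j}+\ip{\R_j}{\A^\top\A\bP_j\R_j}+\|\bTh_j\|_F\|\bm S_j-N'\I\|_F+N'\|\bTh_j\|_F^2 .
\]
We bound the four error terms.
\begin{itemize}
\item The first has mean absolute value at most $C\nu$, by \eqref{center}.
\item The map $\R\mapsto\A^\top\A\bP_j\R$ has rank at most $pr^2$ and norm at most $\|\A\|^2$. Expand it by its SVD and use \eqref{conc} with Cauchy--Schwarz. The second term then has mean absolute value at most $Cnr\cdot pr^2/\lambda_1=Cr^8p\le C\nu$.
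\item On $\mathcal E$, $\|\bm S_j-\W_j^\top\W_j\|_F\le Cnr\sqrt{\zeta\alpha/n}$. The matrix $\W_j$ has the law of $\A\U$, whose rows are i.i.d.\ $\mathcal N(0,\U^\top\U)$ given $\U$. So $\E\|\W_j^\top\W_j-N'\I\|_F\le Cr^2\sqrt n$. By \eqref{theta} and $\alpha/n\le r^{-12}$, the last two terms contribute at most
\[
Cnr(\zeta\alpha/n)^{3/2}+Cr^2\sqrt n\le C\nu .
\]
\end{itemize}
With \eqref{share}, this completes the second step.

\begin{theorem}\label{node}
In the setting of Theorem \ref{main}, let $F_\ell$ be the variable $F$ of node $\ell$. Then $\Delta_\ell(T_\ell)\le\E F_\ell+C\nu$.
\end{theorem}

\subsection{Adding up the shares}
By \eqref{psi}, $\sum_\ell F_\ell$ is bounded by a sum over columns. The large measurements of column $k$ contribute $\frac12\|\G_k-\G_k^\circ\|_F^2$. For the other measurements of that column there are two cases.

If $k$ is light, the quadratic terms cancel. Each exponent in \eqref{psi} has absolute value at most $\zeta\|\G_k^\circ\|_F^2\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the contribution is at most
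\[
\frac1{2r}\ip{\G_k}{\D_k\G_k}+\zeta^2r^{-6}\|\G_k\|_F^2 .
\]
If $k$ is heavy, the contribution is at most $\frac12(1-1/\zeta)\|\G_k^\circ\|_F^2$. Since $d_{ki}\ge-1$, this is at most
\[
\frac1{2r}\ip{\G_k}{\D_k\G_k}+\frac12\Big(1-\frac1\zeta+\frac1r\Big)\|\G_k^\circ\|_F^2 .
\]

By Lemma \ref{rm} and Theorem \ref{split}, wop, $\sum_k\|\G_k\|_F^2\le C\zeta r^2\alpha$. So the terms with the factor $r^{-6}$ add up to at most $Cr\nu$. It also follows that, wop, there are at most $r^9\alpha=n/(mr^3)$ heavy columns.

For the large measurements, let $\A'$ consist of the corresponding rows of $\A_{(\ell)}$. We have
\[
\|\A'\M_\ell\|_F^2\le\|\A'\U\|_F^2-2\ip{\A'^\top\A'\M_\ell}{\U-\M_\ell}.
\]
A measurement is large with probability at most $2e^{-\zeta/3}$. By Cauchy--Schwarz, $\E\|\A'\U\|_F^2\le CNre^{-\zeta/6}\le\nu$. The inner product is controlled by \eqref{center}. Writing $\mathcal R:=\sum_{k\text{ heavy}}\|\G_k^\circ\|_F^2$, we conclude that
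\begin{equation}\label{sumF}
\sum_\ell\E F_\ell\le\Big(1-\frac1\zeta+\frac1r\Big)\frac{\E\mathcal R}2+\frac1{2r}\E\sum_\ell\ip{\M_\ell}{\Z_\ell\M_\ell}+Cr\nu .
\end{equation}

\subsubsection{The heavy columns}
We have $\sum_\ell\ip{\bXi_\ell}{\M_\ell}=\mathcal R$. So \eqref{center} gives $\E\ip{\sum_\ell\bXi_\ell}\U\ge\E\mathcal R-Cr\nu$. By part 2 of Lemma \ref{rm}, wop,
\[
\Big\|\sum_\ell\bXi_\ell\Big\|_F^2\le(1+C/r)\,n\mathcal R .
\]
Also, wop, each $\bXi_\ell$ lies in the ball of radius $n^2$, so $\|\V_\ell-\bXi_\ell\|_F\le n^{-2}$. Apply \eqref{dv} to $\sum_\ell\V_\ell$, which is a function of $(T_1,\dots,T_L)$, and use \eqref{joint}. We get $J\ge\frac12(1-C/r)\E\mathcal R-Cr\nu$, that is,
\begin{equation}\label{heavy}
\tfrac12\E\mathcal R\le(1+C/r)J+Cr\nu .
\end{equation}

\subsubsection{The quadratic form}
Put $\M_\ell':=\M_\ell-\M_0$. Given $S$, the matrix $\U-\M_0$ is $\lambda_0$-concentrated. By \eqref{conc} and the change of measure conditional on $S$, every function $\bXi$ of $T_\ell$ satisfies
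\[
\E\big[\ip\bXi{\U-\M_0}-C_1\|\bXi\|_F^2/\lambda_0\big]\le\MI(\U;T_\ell\mid S)+C,
\]
with $C_1$ a numerical constant. Take $\bXi=\lambda_0\M_\ell'/(2C_1)$ and use \eqref{center}. This gives $\lambda_0\E\|\M'_\ell\|_F^2\le C(\MI(\U;T_\ell\mid S)+\nu)$. Together with \eqref{M0},
\[
\E\mathcal V\le C\zeta(J+r\nu),\qquad\text{where }\mathcal V:=n\|\M_0\|_F^2+n\sum_\ell\|\M_\ell'\|_F^2 .
\]
Expand the quadratic form around $\M_0$. We have $2\|\M_0\|_F\sum_\ell\|\M'_\ell\|_F\le\sqrt L\,\mathcal V/n$ and $LN\le3mq$. By part 3 of Lemma \ref{rm}, wop,
\[
\frac1{2r}\sum_\ell\ip{\M_\ell}{\Z_\ell\M_\ell}\le\frac{\mathcal V}{2nr}\Big(\Big\|\sum_\ell\Z_\ell\Big\|+2\sqrt L\max_\ell\|\Z_\ell\|\Big)\le C\sqrt{\frac{mq}{nr^2}}\;\mathcal V\le\frac{C\sqrt{c_0}}{\zeta^2}\mathcal V .
\]
So the second term of \eqref{sumF} is at most $C\sqrt{c_0}\,J/\zeta+Cr\nu$.

Combine this with \eqref{sumF}, \eqref{heavy}, and Theorems \ref{split} and \ref{node}. For small $c_0$,
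\[
J\le\Big[\Big(1-\frac1\zeta+\frac1r\Big)\Big(1+\frac Cr\Big)+\frac{C\sqrt{c_0}}\zeta+\frac1{8\zeta}\Big]J+Cr\nu\le\Big(1-\frac1{2\zeta}\Big)J+Cr\nu .
\]
Since $J$ is finite, we can rearrange, which completes the third step.

\begin{theorem}\label{total}
In the setting of Theorem \ref{main}, $\MI(\U;S_0)\le J\le C\zeta\alpha/r^3$.
\end{theorem}

\appendices

\section{Proof of Theorem \ref{main}}\label{app_main}
Since $\E e^{-\imath(S_0)}\le1$, the negative part of $\imath(S_0)$ has mean at most $1$. By \eqref{stop}, Markov's inequality and Theorem \ref{total},
\[
\Pr(\imath(\Pi_K)>\alpha)\le\frac{\MI(\U;S_0)+1}\alpha\le\frac{C\zeta}{r^3}\le\frac1{2r^2}.
\]

Take a $1/2$-net, of size at most $5^{r^2}$, of the $r\times r$ matrices $\V$ with $\|\V\|_F=1$. Apply the first bound of \eqref{dv} with $T=\Pi_K$ and $\bXi=\sqrt{n\alpha}\,\Uhat\V$. Except with probability $2\cdot5^{r^2}e^{-\alpha}$, every $\V$ in the net satisfies
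\[
\sqrt{n\alpha}\,\ip\V{\Uhat^\top\U}\le\imath(\Pi_K)+3\alpha/2 .
\]
If also $\imath(\Pi_K)\le\alpha$, then $\|\Uhat^\top\U\|_F\le5\sqrt{\alpha/n}\le5r^{-6}$.

Every label occurs wop, and then $\U$ and $\Ustar$ have the same span. As $\sigma_{\min}(\U)\ge1/2$, we get $\|\Uhat^\top\Ustar\|_F\le10r^{-6}\le r^{-5}$. The failure probabilities, including the $1/n$ from rounding in Section \ref{prelim}, add up to less than $r^{-2}$. \hfill$\square$

\section{Proof of Lemma \ref{rm}}\label{app_rm}
We use two standard facts. First, with probability at least $1-2e^{-t^2/2}$, all singular values $\sigma$ of an $a\times b$ standard Gaussian matrix with $a\ge b$ satisfy \cite[Cor.~5.35]{versh}
\begin{equation}\label{gauss}
|\sigma-\sqrt a|\le\sqrt b+t .
\end{equation}
Second, let $X_1,\dots,X_{N'}$ be independent, with $\E|X_i|^j\le j!\,C^jb^{j-2}$ for all $j\ge2$. Then, with probability at least $1-2e^{-t}$, their sum is within $C(\sqrt{N't}+bt)$ of its mean. This is Bernstein's inequality \cite[Thm.~2.10]{blm}.

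\emph{Part 1.} The number of columns with a given label at a given node is binomial, with mean at most $N/(mr)$. Since $N/(mr)\ge\alpha$, Chernoff's bound gives the first claim. The second follows from \eqref{gauss} with $t=\sqrt n$.

\emph{Part 2.} Let $s=n/(mr^3)$. There are at most $(eq/s)^s\le e^{n/r^2}$ sets of columns to consider, and each has at most $n/r^3$ rows. Use \eqref{gauss} with $t=2\sqrt n/r$ and a union bound.

\emph{Part 3.} Condition on $\U$ and on labels that satisfy part 1. Fix a unit vector $\bm v$, and let $\bm a_{ki}$ be row $i$ of $\A_k$. The variables $X_{ki}:=d_{ki}\ip{\bm a_{ki}}{\bm v}^2$ are independent. As $|d_{ki}|\le\zeta$ and $\E d_{ki}^4\le C$, they satisfy the moment condition with $b=\zeta$.

Splitting $\bm a_{ki}$ along $\x_k^\star$ gives $|\E X_{ki}|\le|\E d_{ki}|+C\ip{\x_k^\star}{\bm v}^2$. Here $|\E d_{ki}|\le C(\sqrt{r/n}+e^{-\zeta/6})\le1/r$. Let $N'=N$ for the sum over one node, and $N'=mq$ for the sum over all nodes. In either sum each label accounts for at most $6N'/r$ measurements. Since $\|\U\|\le2$, the mean of the sum is at most $CN'/r$ in absolute value.

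Apply Bernstein's inequality with $t=3n$ on a $1/4$-net of size $9^n$. The operator norm is then at most $C(N'/r+\sqrt{nN'}+\zeta n)$. This is at most $C\sqrt{nN'}$, because $n\log^2(mr)\le N'\le nr^2$. \hfill$\square$

\section{Proof of Lemma \ref{alone}}\label{app_alone}
We use the Poincar\'e inequality of Eldan, Koehler and Zeitouni \cite[Thm.~1]{ekz}, applied to linear functions. It gives the following. If $0\preceq\bm\Omega\prec\I$, then, for every $\h$, the law on sign vectors $\bm s$ proportional to $\exp(\frac12\bm s^\top\bm\Omega\bm s+\h^\top\bm s)$ has covariance at most $(1-\|\bm\Omega\|)^{-1}\I$.

Let $\y$ stack the node's $\y_k$. Given the matrices and labels, $\y=\mathcal A(\U)$ for a linear map $\mathcal A$. Put $\bGam:=\mathcal A\mathcal A^*/n$. After sorting by label, $\bGam$ is block diagonal. Each block is $1/n$ times the Gram matrix of the Gaussian rows with one label, and wop there are at most $2N/r$ such rows. By \eqref{gauss}, wop, $\|\bGam-\I\|\le C\sqrt{N/(nr)}\le1/(8\zeta)$ for small $c_0$.

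Let $\y'$ keep the entries of $\y$ with $y_i^2>\zeta$ and be zero elsewhere. Given $\U$ and the labels, the $y_i$ are independent centered Gaussians of variance at most $1.1$. Therefore
\[
\E e^{\|\y'\|^2/8}\le\exp(CNe^{-\zeta/4})\le e^{\alpha/16}.
\]
Hence $\mathcal G:=\{\|\bGam^{-1}-\I\|\le1/(4\zeta),\ \|\y'\|^2\le\alpha\}$ holds wop.

At the cost of a factor $2$, we can now take $\U$ to be the unconditioned Gaussian matrix. Fix the matrices and labels. Then $\y\sim\mathcal N(0,\bGam)$ and $\U=\mathcal A^*(\bGam^{-1}\y)/n+\U^\perp$. Here $\U^\perp$ is a centered Gaussian, independent of $\y$, with covariance at most $\I/n$. Thus, on $\mathcal G$,
\[
\ip\bXi\U=\w^\top\y+\ip\bXi{\U^\perp},\qquad\w:=\bGam^{-1}\mathcal A(\bXi)/n,\qquad\|\w\|^2\le2\|\bXi\|_F^2/n .
\]

Condition also on $|\y|$, on $\y'$, and on the independent randomness, so that $\bXi$ is fixed. Write $\y=\y'+\D\bm s$, where $\bm s$ holds the remaining signs and $\D$ puts them in place with their magnitudes. Then $\|\D\|^2\le\zeta$. The law of $\bm s$ has the form above, with
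\[
\bm\Omega=\D^\top(\I-\bGam^{-1})\D+\I/4,\qquad\h_0=\D^\top(\I-\bGam^{-1})\y'.
\]
The term $\I/4$ does not change the law, and it ensures that $0\preceq\bm\Omega\preceq\I/2$.

The log-partition function $g(\h)$ is even and convex, and its Hessian is at most $2\I$. So $0\le g(\h)-g(0)\le\|\h\|^2$. Conditionally,
\[
\log\E e^{\w^\top\y}=\w^\top\y'+g(\h_0+\D^\top\w)-g(\h_0)\le\w^\top\y'+2\|\h_0\|^2+2\zeta\|\w\|^2\le3\zeta\|\w\|^2+\|\y'\|^2 .
\]
The term $\U^\perp$ adds at most $\|\bXi\|_F^2/(2n)$. The total is at most $7\zeta\|\bXi\|_F^2/n+\alpha$. \hfill$\square$

\section{Proof of Lemma \ref{decomp}}\label{app_decomp}
Treat matrices as vectors, with Euclidean norm $|\cdot|$. Let $\pi$ be a law on the ball of radius $\sqrt{2r}$, and define
\[
\mathcal H(\x):=\{\bm u:\ip\x{\bm u}\ge|\x|^2\},\qquad g(\x):=e^{\lambda|\x|^2}\pi(\mathcal H(\x)).
\]
The function $g$ vanishes outside the ball and is bounded, and $g(0)=1$. Choose the first $\x$, in a fixed list of the rational vectors, with $g(\x)\ge\frac12\sup g$. Such a vector exists. Indeed, for $\x\neq0$ and $0<\epsilon<1$, every $\x'$ close enough to $(1-\epsilon)\x$ has $\mathcal H(\x')\supseteq\mathcal H(\x)$ within the ball. This choice is measurable in $\pi$, and
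\begin{equation}\label{mass}
\pi(\mathcal H(\x))\ge\tfrac12e^{-\lambda|\x|^2}.
\end{equation}

Let $\w$ be orthogonal to $\x$ or a positive multiple of $\x$. Then
\[
\mathcal H(\x)\cap\{\bm u:\ip\w{\bm u-\x}\ge|\w|^2\}\subseteq\mathcal H(\x+\w),\qquad|\x+\w|^2\ge|\x|^2+|\w|^2 .
\]
Since $g(\x+\w)\le2g(\x)$, the set on the left has conditional probability at most $2e^{-\lambda|\w|^2}$ given $\mathcal H(\x)$.

Split a unit vector $\bm v$ into its components along $\x$ and orthogonal to $\x$. On $\mathcal H(\x)$ we have $\ip\x{\bm u-\x}\ge0$. So $\ip{\bm v}{\bm u-\x}\ge t$ implies one of at most two events of the above type, with $|\w|=t/\sqrt2$. Therefore
\begin{equation}\label{tail}
\pi\big(\ip{\bm v}{\bm u-\x}\ge t\mid\mathcal H(\x)\big)\le4e^{-\lambda t^2/2}.
\end{equation}

Apply this to the law of $\U$, remove the chosen half-space, and repeat with the conditional law on what remains. Let $\rho_j$ be the mass remaining before step $j$, and let $\x_j$ be the vector chosen at that step. By \eqref{mass}, piece $j$ has mass at least $\frac12\rho_je^{-\lambda|\x_j|^2}$. Since $|\x_j|^2\le2r$, the pieces exhaust the law. On piece $j$, let $\M$ be a point of $\mathcal K$ nearest to $\x_j$.

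Part 1 follows from $\U\in\mathcal H(\x_j)$ and $|\M-\x_j|\le n^{-2}$. By \eqref{tail} and $(t-n^{-2})_+^2\ge t^2/2-n^{-4}$, the matrix $\U-\M$ is $\lambda$-concentrated on each piece. This property is preserved under mixtures, which gives part 2.

Finally, on piece $j$ we have $\Pr(\M)\ge\frac13\rho_je^{-\lambda\|\M\|_F^2}$. So the bound of part 3 can fail only if $\rho_j<3e^{-t}$. These pieces have total mass at most $3e^{-t}$. \hfill$\square$

\section{Proof of Proposition \ref{upper}}\label{app_upper}
Fix a small constant $\epsilon$ and a large constant $C_2=C_2(\epsilon)$. The nodes send $(\A_k,|\y_k|)$ for the first $q':=\lceil C_2nr/m\rceil\le q$ columns, with $C\log n$ bits per entry. This takes $Cn^2r\log n$ bits.

A candidate consists of $r$ vectors from an $\epsilon$-net of the unit sphere, and an assignment of one of them, $\x_k$, to each $k\le q'$. There are at most $(3/\epsilon)^{nr}r^{q'}$ candidates. The center minimizes
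\[
\frac1{mq'}\sum_{k\le q'}\big\||\A_k\x_k|-|\y_k|\big\|^2 ,
\]
and outputs a basis $\Uhat$ of an $r$-dimensional space containing the chosen vectors. Rounding changes each loss by at most $\epsilon$, wop. Given $\Xstar$, each loss is an average of $mq'$ independent variables that satisfy Bernstein's condition with $b=1$. Since $mq'\ge C_2nr$ and $m\ge C\log r$, wop all losses are within $\epsilon$ of their means.

For standard Gaussians $g,g'$ with correlation $\rho$, the Hermite expansion of $|\cdot|$ gives $\E|g||g'|\le2/\pi+(1-2/\pi)\rho^2$. Hence
\[
c(1-\rho^2)\le\E(|g|-|g'|)^2\le2(1-\rho).
\]
The norms $\|\x_k^\star\|$ are within $\epsilon$ of $1$. So some candidate has mean loss at most $C\epsilon$, and the minimizer satisfies
\[
\sum_{k\le q'}\|(\I-\Uhat\Uhat^\top)\x_k^\star\|^2\le C\epsilon q'.
\]
Each label occurs at least $q'/(2r)$ times, wop. Thus $\|(\I-\Uhat\Uhat^\top)\Ustar\|_F^2\le C\epsilon r\le0.1r$. \hfill$\square$

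\end{document}
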